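\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}

\newtheorem{lemma}{\bf Lemma}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{remark}{\bf Remark}
\newtheorem{proposition}{\bf Proposition}

\begin{document}

\title{On the Gabay-Toulouse transition line\\ in the vector Sherrington-Kirkpatrick model\\ at low temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Sherrington-Kirkpatrick model with spins on the unit sphere of $\mathbb{R}^m$, $m\geq2$, in a uniform field. At all sufficiently low temperatures and for every positive field, we prove that the spin components orthogonal to the field freeze if and only if the Gabay-Toulouse condition fails, and that the free energy is replica symmetric when it holds. We also locate the transition asymptotically. For the variant with self-overlap correction, the corresponding Gabay-Toulouse line is exact at every temperature, both for transverse freezing and for replica symmetry breaking.
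\end{abstract}

\section{Introduction and main results}

With Ising spins, the Sherrington-Kirkpatrick (SK) model in a field loses replica symmetry on the de Almeida-Thouless (AT) line \cite{AT78}. Toninelli \cite{Ton02} proved the instability beyond this line. Its exactness was established by W.-K. Chen \cite{Chen21} for a centered Gaussian field and by Lopatto \cite{Lop26} for a uniform field.

For vector spins, such as XY and Heisenberg spins, an AT line is expected when the direction of the field is random \cite{SY10}. For a uniform field, Gabay and Toulouse \cite{GT81} predicted a different transition. On a curve now called the GT line, the components orthogonal to the field should freeze spontaneously. Cragg, Sherrington and Gabay \cite{CSG82} argued that replica symmetry breaks on the same curve. The limiting free energy is known from the work of Panchenko \cite{Pan18}, but his formula is a supremum over self-overlap matrices of an infimum over matrix-valued paths, and it does not display the transition. In this paper we prove that the GT line is the freezing line at low temperature, with no constraint on the self-overlap.

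Fix $m\geq2$ and put $k=m-1$. For $\beta,h>0$ and i.i.d.\ standard Gaussian $g_{ij}$, let
\[
-H_N(\sigma)=\frac{\beta}{\sqrt N}\sum_{1\leq i<j\leq N}g_{ij}\,\sigma_i\cdot\sigma_j+h\sum_{i=1}^N\sigma_i^1,\qquad \sigma\in(S^{m-1})^N,
\]
and $F_N=N^{-1}\e\log\int e^{-H_N(\sigma)}d\sigma$. Integrals over spheres are taken against uniform probability measures. The overlap of two configurations is the $m\times m$ matrix $R(\sigma,\sigma')=N^{-1}\sum_i\sigma_i(\sigma_i')^T$. Transverse freezing is measured by
\[
O_N=\e\la R_{22}(\sigma,\sigma')^2\ra,
\]
where $\sigma,\sigma'$ are independent samples from the Gibbs measure.

Write a single spin as $\tau=(u,\tau_\perp)\in\mathbb{R}\times\mathbb{R}^k$. Let $\nu_{x,\lambda}$ be the probability measure $\exp(xu-\lambda u^2/2-\Psi_\lambda(x))\,d\tau$, where $\Psi_\lambda(x)$ normalizes. Under it, set
\[
M(x)=\la u\ra,\qquad C(x)=\Var(u),\qquad c(x)=\la\tau_2^2\ra,
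\]
leaving $\lambda$ implicit. For $z$ standard Gaussian, put
\[
Y=h+\beta\sqrt q\,z,\qquad \chi_\parallel=\e C(Y),\qquad \chi_\perp=\e c(Y).
\]
The replica symmetric equations without transverse order are
\begin{equation}\label{fix}
q=\e M(Y)^2,\qquad \lambda=\beta^2(\chi_\perp-\chi_\parallel),\qquad (q,\lambda)\in[0,1]\times[0,\infty).
\end{equation}
We say that $(\beta,h)$ lies \emph{inside the GT line} if some solution satisfies
\begin{equation}\label{gt}
\beta^2\,\e c(Y)^2\leq1.
\end{equation}

\begin{theorem}\label{thm1}
For each $m\geq2$ there is $\beta_0$ such that the following holds for all $\beta\geq\beta_0$ and all $h>0$.
\begin{itemize}
\item[(i)] If $(\beta,h)$ lies inside the GT line, then \eqref{fix}--\eqref{gt} determine $(q,\lambda)$ uniquely, $O_N\to0$, and
\[
\lim_{N\to\infty}F_N=f_*:=\e\Psi_\lambda(Y)+\frac\lambda2(q+\chi_\parallel)+\frac{\beta^2}{4}\bigl(\chi_\parallel^2+k\chi_\perp^2\bigr).
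\]
\item[(ii)] Otherwise, $\liminf_{N\to\infty}O_N>0$.
\end{itemize}
Moreover, set $\rho=h/\beta$ and
\[
\vartheta=\frac{8e-56/e}{\sqrt{2\pi}\,k^2}\cdot\frac{\beta^2e^{-\rho^2/2}}{\rho}.
\]
For $\varepsilon>0$ and $\beta\geq\beta_1(m,\varepsilon)$, case (i) occurs if $\vartheta\leq1-\varepsilon$ and case (ii) occurs if $\vartheta\geq1+\varepsilon$.
\end{theorem}

In particular, however strong the physical field $\rho$ is, the transverse components freeze once the temperature is low enough.

The second result concerns the model with \emph{self-overlap correction} \cite{HBC23,HBC24}, in which $N\beta^2|R(\sigma,\sigma)|^2/4$ is subtracted from $-H_N(\sigma)$. Here $|\cdot|$ is the Frobenius norm. Its free energy is an infimum over paths, recalled in \eqref{parisi}, and its GT line is obtained by replacing the second equation of \eqref{fix} by $\lambda=\beta^2q$.

\begin{theorem}\label{thm2}
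For the model with self-overlap correction and any $m\geq2$ and $\beta,h>0$, the following are equivalent.
\begin{itemize}
\item[(a)] Some solution of $q=\e M(Y)^2$, $\lambda=\beta^2q$ satisfies \eqref{gt}.
\item[(b)] The Parisi formula is replica symmetric, that is, a constant path attains its infimum.
\item[(c)] $\liminf_{N\to\infty}O_N=0$.
\end{itemize}
In that case $O_N\to0$, and the free energy tends to $\e\Psi_\lambda(Y)+\beta^2q^2/4$.
\end{theorem}

Condition \eqref{gt} is only a local stability condition, and two other scenarios have to be excluded. Inside the line, a phase with a different self-overlap might take over. Outside the line, the system might restore transverse stability by breaking replica symmetry along the field alone, as the Ising model does. We exclude the first by entropy inequalities. For the second we start, as in \cite{Chen21}, from the optimality conditions of the Parisi formula. The lower bound on the free energy uses Bolthausen's conditional second moment method \cite{Bol14,Bol18} with the truncation of Brennecke and Yau \cite{BY22}. It reaches the line here because $c(x)$ is the optimal sub-Gaussian constant of $\nu_{x,\lambda}$.

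Section \ref{sec2} collects the tools that are valid at every temperature. Theorems \ref{thm1} and \ref{thm2} are proved in Sections \ref{sec3} and \ref{sec4}.

\section{Preliminary results}\label{sec2}

We write $A\cdot B=\tr(AB^T)$ and $E_1=e_1e_1^T$. The block of $A$ with indices at least $2$ is $A_\perp$. For $y\in\mathbb{R}^m$ and symmetric $\Lambda$, let
\[
\Psi(y,\Lambda)=\log\int\exp(y\cdot\tau+\tau\cdot\Lambda\tau)\,d\tau .
\]
The letter $Z$ denotes a standard Gaussian vector.

Let $G$ be a GOE matrix with off-diagonal variance $1/N$. For positive definite $B$, the process $\mathsf H_B(\sigma)=\frac\beta2\sum_{i,j}G_{ij}\,\sigma_i\cdot B\sigma_j$ has covariance $\frac{N\beta^2}{2}\tr(BRBR^T)$, which is convex in $R$. For $B=I$ it is the interaction in $-H_N$, up to a centered additive constant. For symmetric $\Theta$, define
\[
\cP_B(\Theta)=\lim_{N\to\infty}\frac1N\e\log\int\exp\Bigl(\mathsf H_B(\sigma)-\tfrac12\e\mathsf H_B(\sigma)^2+h\sum_i\sigma_i^1+N\Theta\cdot R(\sigma,\sigma)\Bigr)d\sigma .
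\]
This function is convex and $1$-Lipschitz. We use the Parisi formula in the form given by H.-B. Chen (\cite[Theorem 1.1]{HBC23}, \cite[(1.3)]{HBC24}). After a linear change of path it reads
\begin{equation}\label{parisi}
\cP_B(\Theta)=\inf_\pi\Bigl\{\psi(\beta^2\pi,\Theta)+\frac{\beta^2}4\int_0^1\tr\bigl(B^{-1}\pi B^{-1}\pi\bigr)ds\Bigr\}.
\end{equation}
The infimum runs over left-continuous nondecreasing paths of positive semidefinite matrices on $[0,1]$. If a path $p$ equals $p_j$ on $(\zeta_j,\zeta_{j+1}]$, with $0=\zeta_0<\dots<\zeta_{n+1}=1$, then $\psi(p,\Theta)=\e A_0(he_1+p_0^{1/2}Z)$, where
\[
A_n(y)=\Psi(y,\Theta-p_n/2),\qquad A_{j-1}(y)=\zeta_j^{-1}\log\e\exp\zeta_jA_j\bigl(y+(p_j-p_{j-1})^{1/2}Z\bigr).
\]
The functional $\psi$ is Lipschitz in $p\in L^1$ and extends by continuity; see \cite{CM23}. For $B=I$ we drop the subscript and denote the expression in braces by $\cP(\pi,\Theta)$. For a constant path $Q$,
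\begin{equation}\label{const}
\cP(Q,\Theta)=\e\Psi(he_1+\beta Q^{1/2}Z,\Theta-\beta^2Q/2)+\beta^2|Q|^2/4 .
\end{equation}

The model of Theorem \ref{thm2} has limiting free energy $\cP(0)$. For the original model, use $\beta^2|D|^2/4=\max_\Theta(\Theta\cdot D-|\Theta|^2/\beta^2)$. A finite net in $\Theta$ and Gaussian concentration give (compare \cite[Theorem 1.2]{HBC23})
\begin{equation}\label{sup}
F:=\lim_{N\to\infty}F_N=\max_\Theta\bigl\{\cP(\Theta)-|\Theta|^2/\beta^2\bigr\}.
\end{equation}
Call a maximizer \emph{optimal}. At an optimal $\Theta$, the only subgradient of $\cP$ is $2\Theta/\beta^2$.

The first proposition links paths to overlaps. Its proof is the usual differentiability argument, applied to the self-overlap in \cite{HBC24}.

\begin{proposition}\label{prop1}
(i) In the model with free energy $\cP(\Theta)$, the matrix $\e\la RR^T\ra$ converges to a limit $\cO(\Theta)$. Every minimizing sequence of $\cP(\cdot,\Theta)$ satisfies $\int\pi_n^2\to\cO(\Theta)$.

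(ii) In the original model, each limit point of $\tr\e\la RR^T\ra_\perp$ lies between $\tr\cO(\Theta)_\perp$ and $\tr\cO(\Theta')_\perp$ for some optimal $\Theta,\Theta'$.
\end{proposition}

\begin{proof}
At finite $N$ the free energy is semiconvex in $B$, uniformly in $N$. By Gaussian integration by parts, its gradient at $I$ is $-\frac{\beta^2}2\e\la RR^T\ra$. Minimizing sequences are bounded in $L^2$. If $L$ and $L'$ are limit points of $\e\la RR^T\ra$ and $\int\pi_n^2$, then for small symmetric $\Delta$,
\[
-\tfrac{\beta^2}2\Delta\cdot L-O(|\Delta|^2)\leq\cP_{I+\Delta}(\Theta)-\cP(\Theta)\leq-\tfrac{\beta^2}2\Delta\cdot L'+O(|\Delta|^2).
\]
Hence $L=L'$.

For (ii), replace $N\Theta\cdot R(\sigma,\sigma)$ by $N\beta^2|R(\sigma,\sigma)|^2/4$ and take $B=I+\varepsilon(I-E_1)$. The limit is $F(\varepsilon)=\max_\Theta\{\cP_B(\Theta)-|\Theta|^2/\beta^2\}$. Choose a maximizer $\Theta_\varepsilon$ and a path with $\cP(\pi_\varepsilon,\Theta_\varepsilon)\leq\cP(\Theta_\varepsilon)+\varepsilon^2$. For a limit point $l$, the same argument gives
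\[
-\tfrac{\beta^2}2\varepsilon l-O(\varepsilon^2)\leq F(\varepsilon)-F\leq-\tfrac{\beta^2}2\varepsilon\int\tr(\pi_\varepsilon^2)_\perp+O(\varepsilon^2).
\]
Let $\varepsilon\to0$ from either side along a sequence on which $\Theta_\varepsilon$ converges. The limit is optimal and $\pi_\varepsilon$ is a minimizing sequence for it, so (i) applies.
\end{proof}

Since $\la R_{ab}^2\ra=N^{-2}\sum_{i,j}\la\sigma_i^a\sigma_j^a\ra\la\sigma_i^b\sigma_j^b\ra$, the Cauchy-Schwarz inequality and the symmetry around $e_1$ show, for the models of both theorems, that
\begin{equation}\label{equiv}
kO_N\leq\tr\e\la RR^T\ra_\perp\leq km\sqrt{O_N}.
\end{equation}

Call $\pi$ \emph{longitudinal} if $\pi=\pi_{11}E_1$. Let $\alpha$ be the distribution function of $\beta^2\pi_{11}$, let $t_*$ be the largest point of its support, and take $\bar t\geq t_*$. Then
\[
\cP(\pi,\Theta)=\Phi(0,h)+\frac1{2\beta^2}\int_0^{\bar t}t(1-\alpha(t))\,dt,\qquad \Phi_t+\tfrac12\bigl(\Phi_{xx}+\alpha\Phi_x^2\bigr)=0,
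\]
where $\Phi(t,x)=\Psi(xe_1,\Theta-tE_1/2)$ for $t\geq t_*$. The standard theory of this equation \cite{AC15,JT16} applies, since the terminal datum is smooth with bounded derivatives. In particular $\Phi_{xx}>0$ and $|\Phi_x|<1$. For a Brownian motion $W$, let
\[
dX_t=\alpha(t)M_t\,dt+dW_t,\quad X_0=h,\qquad M_t=\Phi_x(t,X_t),\quad C_t=\Phi_{xx}(t,X_t).
\]
It\^o's formula gives
\begin{equation}\label{ito}
dM_t=C_t\,dW_t,\qquad dC_t=-\alpha(t)C_t^2\,dt+\Phi_{xxx}(t,X_t)\,dW_t .
\end{equation}
If $\tilde\Phi$ solves the equation with coefficient $\tilde\alpha$ and another terminal datum, subtraction and the Feynman-Kac formula yield
\begin{equation}\label{resp}
(\tilde\Phi-\Phi)(0,h)=\e\Bigl[(\tilde\Phi-\Phi)(\bar t,\tilde X_{\bar t})+\frac12\int_0^{\bar t}(\tilde\alpha-\alpha)\,\Phi_x(t,\tilde X_t)^2dt\Bigr].
\end{equation}
Here $\tilde X$ has drift $\tilde\alpha(\Phi_x+\tilde\Phi_x)/2$ and converges to $X$ when the data converge.

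For a longitudinal path, $\la\cdot\ra_*$ denotes the single-spin measure normalized by $\Psi(X_{t_*}e_1,\Theta-t_*E_1/2)$. For a constant path, it denotes the one appearing in \eqref{const}.

\begin{proposition}\label{prop2}
(i) Let $\pi$ be a longitudinal or constant minimizer of $\cP(\cdot,\Theta)$ and let $|n|=1$. Then $\e\la n\cdot\tau\ra_*^2\leq n\cdot\pi(1)n$. If equality holds, then $\beta^2\e[\Var_*(n\cdot\tau)^2]\leq1$.

(ii) If $\cO(\Theta)_\perp=0$, there is a longitudinal minimizer, and
\begin{equation}\label{opt}
\e M_t^2=t/\beta^2,\qquad \e C_t^2\leq\beta^{-2}\qquad\text{for all $t$ in the support of $\alpha$.}
\end{equation}
\end{proposition}

\begin{proof}
(i) We perturb the top of the path, as in \cite{Ton02}. Setting $\pi$ equal to $\pi(1)$ on $(\zeta,1]$ changes $\cP$ by $o(1-\zeta)$ as $\zeta\uparrow1$. Now add $\varepsilon nn^T/\beta^2$ on that interval. With $L=\la\exp(\sqrt\varepsilon z\,n\cdot\tau-\varepsilon(n\cdot\tau)^2/2)\ra_*$, this adds
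\[
\zeta^{-1}\log\e_zL^\zeta=-(1-\zeta)\e_zL\log L+O((1-\zeta)^2)
\]
to the terminal datum. By \eqref{const} or \eqref{resp}, minimality gives
\[
\e L\log L\leq\frac\varepsilon2\,n\cdot\pi(1)n+\frac{\varepsilon^2}{4\beta^2}.
\]
The quantity $\e_zL\log L$ is the relative entropy of $\sqrt\varepsilon\,n\cdot\tau+z$ with respect to $z$. Separating the mean and expanding, it equals $\frac\varepsilon2\la n\cdot\tau\ra_*^2+\frac{\varepsilon^2}4\Var_*(n\cdot\tau)^2+o(\varepsilon^2)$, uniformly. Let $\varepsilon\downarrow0$.

(ii) By Proposition \ref{prop1} and $L^1$ continuity, the infimum may be restricted to longitudinal paths. For $\bar t>\beta^2$, choose by compactness a minimizer among measures on $[0,\bar t]$. By \eqref{resp}, its support consists of minimum points of
\[
t\mapsto\int_t^{\bar t}(\e M_s^2-s/\beta^2)\,ds .
\]
The point $\bar t$ is not one of them, and $\frac d{dt}\e M_t^2=\e C_t^2$. The first and second order conditions give \eqref{opt}, also at $t=0$. Thus $t_*\leq\beta^2$, so the minimum does not depend on $\bar t$.
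\end{proof}

The next lemma contains a spherical analogue of the Kearns-Saul inequality \cite{KS98}.

\begin{lemma}\label{lem1}
Let $\lambda\geq0$ and $x\in\mathbb{R}$. Under $\nu_{x,\lambda}$,
\begin{equation}\label{subg}
\log\la\exp v\cdot(\tau-M(x)e_1)\ra\leq c(x)|v|^2/2\qquad\text{for all }v\in\mathbb{R}^m.
\end{equation}
Also $C(x)\leq c(x)$, strictly unless $x=\lambda=0$, and for $x>0$,
\begin{equation}\label{cb}
1-M(x)\leq mc(x),\qquad \frac{M(x)}x\leq c(x)\leq\frac1{(x-\lambda)_+}.
\end{equation}
Finally, if $\lambda>0$ and $\bar u$ is the point of $[-1,1]$ nearest to $x/\lambda$, then
\begin{equation}\label{conc}
\la(u-\bar u)^2\ra\leq K(m)/\lambda .
\end{equation}
\end{lemma}

\begin{proof}
For $b\geq0$ and $j\geq1$, set
\[
w_j(u)=\sum_{n\geq0}\frac{(b/4)^n(1-u^2)^{j/2+n-1}}{n!\,\Gamma(j/2+n)},\qquad Z_j(x,b)=\int_{-1}^1e^{xu-\lambda u^2/2}w_j(u)\,du .
\]
For $y=(x,y_\perp)$, the function $\Psi(y,-\lambda E_1/2)$ equals $\log Z_k(x,|y_\perp|^2)$ up to a constant. We have $\partial_bw_j=w_{j+2}/4$ and $\partial_uw_{j+2}=-2uw_j$. Define
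\[
M=\partial_x\log Z_k,\qquad M_+=\partial_x\log Z_{k+2},\qquad c=\frac{Z_{k+2}}{2Z_k}=2\partial_b\log Z_k .
\]
At $b=0$, the functions $M$ and $c$ are those defined earlier. Integration by parts gives
\begin{equation}\label{ward}
M=c\,(x-\lambda M_+).
\end{equation}

The ratio $w_{j+2}/w_j$ is strictly decreasing in $|u|$. Indeed, for $b>0$ it is $4/b$ times the mean of $n$ under the weights in the series, and for $b=0$ it is $2(1-u^2)/j$. For $x>0$, the conditional mean $|u|\tanh(x|u|)$ of $u$ increases with $|u|$. Chebyshev's association inequality therefore gives $\partial_x\partial_b\log Z_j<0$. So on $\{x>0\}$, the function $c$ strictly decreases in $x$, while $M$ and $M_+$ strictly decrease in $b$. By \eqref{ward}, $c$ also decreases in $b$. Clearly $M_+$ is odd and strictly increasing in $x$.

By symmetry and continuity, it is enough to prove \eqref{subg} for $\lambda>0$ at a point $x_0>0$. Put $M_0=M(x_0,0)$ and $c_0=c(x_0,0)$, and take a maximum point $y=(x,y_\perp)$ of
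\[
U(y)=\Psi(y,-\lambda E_1/2)-M_0x-\tfrac{c_0}2|y-x_0e_1|^2 .
\]
If $b=|y_\perp|^2>0$, then $c(x,b)=c_0$ and $M(x,b)-M_0=c_0(x-x_0)$. By \eqref{ward}, $M_+(x,b)=M_+(x_0,0)$, which forces $x>x_0$. Then $c(x,b)<c_0$, a contradiction. So $b=0$. On the axis,
\[
U'(x)=(c(x)-c_0)\frac{M(x)}{c(x)}-\lambda c_0\bigl(M_+(x)-M_+(x_0)\bigr)
\]
has the sign of $x_0-x$ for $x\geq0$, and $U(-x)-U(x)=2x(M_0-c_0x_0)\leq0$. Hence $x_0e_1$ is a maximum point, which is \eqref{subg}.

Differentiating \eqref{ward} gives $C=c+c'M/c-\lambda cM_+'$ and thus the comparison of $C$ with $c$. The bounds \eqref{cb} follow from $1-M^2=kc+C$ and \eqref{ward}. For $|x|\leq\lambda$, the law of $u$ has density proportional to $e^{-\lambda(u-\bar u)^2/2}$ with respect to the doubling measure $(1-u^2)^{k/2-1}du$ on $[-1,1]$. A dyadic decomposition gives \eqref{conc}. The case $|x|>\lambda$ follows by stochastic monotonicity in $x$.
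\end{proof}

\begin{proposition}\label{prop3}
Suppose that $\lambda\geq0$, $q=\e M(Y)^2$, and \eqref{gt} holds. If $\Theta-(\beta^2q-\lambda)E_1/2$ is a multiple of $I$, then the constant path $qE_1$ minimizes $\cP(\cdot,\Theta)$.
\end{proposition}

\begin{proof}
We may take $\Theta=(\beta^2q-\lambda)E_1/2$, and must show $\cP(\Theta)\geq\e\Psi_\lambda(Y)+\beta^2q^2/4$. Note that $q>0$. In this proof, constants $K$ may depend on $m,\beta,h,\lambda$.

Start from $\mu^{-1}=0$ and $\mu^0=\sqrt q\,\mathbf 1$ in $\mathbb{R}^N$, and iterate
\[
g^{n+1}=\beta G\mu^n-\beta^2\chi_\parallel\mu^{n-1},\qquad \mu^{n+1}=M(h\mathbf 1+g^{n+1}).
\]
State evolution \cite[Theorem 3]{BMN20} says that empirical averages of pseudo-Lipschitz functions of $(g_i^1,\dots,g_i^n)$ converge in probability to the corresponding expectations for a centered Gaussian vector $(\xi_1,\dots,\xi_n)$. Here $\e\xi_s^2=\beta^2q$ and $\e\xi_{s+1}\xi_{t+1}=\beta^2\e M(h+\xi_s)M(h+\xi_t)$. The Hermite expansion gives
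\[
\e(\xi_{n+2}-\xi_{n+1})^2\leq\beta^2\e C(Y)^2\cdot\e(\xi_{n+1}-\xi_n)^2,
\]
and $\beta^2\e C(Y)^2<1$ by Lemma \ref{lem1}. Given small $\varepsilon>0$, we can thus fix $n$ such that $\mu=\mu^n$ and $y=h\mathbf 1+g^n$ satisfy
\begin{equation}\label{tap}
|\beta G\mu+h\mathbf 1-y-\beta^2\chi_\parallel\mu|\leq\varepsilon\sqrt N
\end{equation}
with probability tending to one.

Condition on $G\mu^0,\dots,G\mu^n$, and let $\Pi$ project onto the orthogonal complement of $\mu^0,\dots,\mu^n$. Then $\Pi G\Pi$ is a projected GOE matrix. The matrix $L=G-\Pi G\Pi$ is known, has rank at most $2n+2$, and has norm at most $6$ with high probability.

Let $\nu=\bigotimes_i\nu_{y_i,\lambda}$ and $x_i=\sigma_i-\mu_ie_1$, with components $x^a\in\mathbb{R}^N$. Put $\chi=\mathrm{diag}(\chi_\parallel,\chi_\perp,\dots,\chi_\perp)$. Let $\mathcal A$ be the set on which $|\mu\cdot x^a|$, $|x^a\cdot Lx^a|$ and $|x^a-\Pi x^a|^2$ are at most $\varepsilon N$ for every $a$, and
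\[
|R(x,x)-\chi|\leq\varepsilon,\qquad \frac1N\sum_ic(y_i)x_ix_i^T\preceq(\beta^{-2}+\varepsilon)I .
\]
The $x_i$ are independent, bounded and centered under $\nu$, with covariance at most $c(y_i)I$. So $\nu(\mathcal A)\to1$ in probability, by Chebyshev's inequality and \eqref{gt}.

Set $V(x)=\frac\beta2\sum_ax^a\cdot\Pi G\Pi x^a$. Its conditional covariance is $\frac{N\beta^2}2|R(\Pi x,\Pi x')|^2$. Expand the Hamiltonian around $\mu e_1$, using \eqref{tap} and $\e(Y-h)M(Y)=\beta^2q\chi_\parallel$. On $\mathcal A$ this gives $R(\sigma,\sigma)=qE_1+\chi+O(\varepsilon)$ and
\[
e^{\mathsf H_I(\sigma)+h\sum_i\sigma_i^1}d\sigma=\exp\Bigl(N\e\Psi_\lambda(Y)+\tfrac{N\lambda}2(q+\chi_\parallel)+V(x)+O(\varepsilon N)\Bigr)d\nu .
\]
After the self-overlap terms are included, the partition function is therefore at least
\[
\exp N\bigl(\e\Psi_\lambda(Y)+\beta^2q^2/4-K\varepsilon\bigr)\cdot J,\qquad J=\int_{\mathcal A}e^{V(x)-\Var V(x)/2}d\nu .
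\]

The conditional mean of $J$ is $\nu(\mathcal A)$. Let $\theta=(1-\varepsilon)/(\beta^{-2}+\varepsilon)$, and let $\Gamma$ be an $m\times m$ matrix of independent standard Gaussians. Applying \eqref{subg} to $x'$, we bound the conditional second moment of $J$ by $e^{K\varepsilon N}$ times
\begin{align*}
\int_{\mathcal A}\int e^{N\theta|R(x,x')|^2/2}d\nu(x')d\nu(x)
&=\e_\Gamma\int_{\mathcal A}\int e^{\sqrt{\theta/N}\sum_ix_i\cdot\Gamma x_i'}d\nu(x')d\nu(x)\\
&\leq\e_\Gamma\int_{\mathcal A}e^{\frac\theta{2N}\sum_ic(y_i)|\Gamma^Tx_i|^2}d\nu(x)\\
&\leq\e_\Gamma e^{(1-\varepsilon)|\Gamma|^2/2}=\varepsilon^{-m^2/2}.
\end{align*}
By the Paley-Zygmund inequality, $\p(J\geq1/4)\geq e^{-K\varepsilon N}$ for large $N$. Gaussian concentration of the free energy gives the required bound up to $K\sqrt\varepsilon$.
\end{proof}

We also need two facts about tilted measures on spheres. For symmetric $S$, write $S=S_+-S_-$ for its positive and negative parts.

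\begin{lemma}\label{lem2}
(i) For every symmetric $k\times k$ matrix $S$,
\[
\Xi(S):=\e\log\int_{S^{k-1}}e^{S_+^{1/2}Z\cdot\omega-\omega\cdot S_-\omega/2}d\omega-\frac{\tr S}{2k}\leq\frac12\tr\Bigl(\frac{S_-}k-\log\Bigl(I+\frac{S_-}k\Bigr)\Bigr).
\]
(ii) Let $\Lambda$ be diagonal with largest entry $\Lambda_a$. On a sphere of any dimension, the mean of $\omega_a^2$ under the weight $e^{s\omega\cdot\Lambda\omega}$ is nondecreasing in $s\geq0$.
\end{lemma}

\begin{proof}
(i) Take $S=\mathrm{diag}(s_j)$. Given $Z$, sample $\omega$ from the tilted measure. Put $d_j=\e\omega_j^2$, $b_j=\e Z_j\omega_j$ and $v_j=k(d_j-b_j^2)$. The mean relative entropy $\mathsf E$ of the tilted measure is the relative entropy of the marginal law of $\omega$ plus the mutual information of $\omega$ and $Z$.

Multiply $\omega$ by an independent copy of $|Z|/\sqrt k$. Since Gaussians maximize entropy, the first term is at least $-\frac12\sum_j\log(kd_j)$. For the same reason, applied to $Z_j-b_j\omega_j/d_j$, the second is at least $-\frac12\sum_j\log(1-b_j^2/d_j)$. As $\sum_jd_j=1$,
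\[
\mathsf E\geq\tfrac12\sum_j(v_j-1-\log v_j+kb_j^2).
\]
The expected logarithm in $\Xi$ equals $\sum_j((s_j)_+^{1/2}b_j-(s_j)_-d_j/2)-\mathsf E$. Use $d_j\geq v_j/k$ and maximize over $b_j$ and $v_j$.

(ii) We use induction on the dimension, the case of $S^0$ being trivial. For $l\neq a$, the induction hypothesis shows that $\e[\omega_a^2\mid\omega_l]$ decreases with $\omega_l^2$. So the derivative in $s$, which is $\sum_l(\Lambda_l-\Lambda_a)\Cov(\omega_a^2,\omega_l^2)$, is nonnegative.
\end{proof}

\section{Proof of Theorem \ref{thm1}}\label{sec3}

In this section $K$ denotes constants depending only on $m$. The symbol $o(1)$ refers to $\beta\to\infty$ and is uniform in $h$. We often write $c$ for $c(Y)$.

\subsection*{The position of the line}

\begin{lemma}\label{lem3}
The last assertion of Theorem \ref{thm1} holds. Moreover, for large $\beta$, any solution of \eqref{fix}--\eqref{gt} satisfies
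\begin{equation}\label{small}
q\geq1-m/\beta,\qquad \rho^2\geq3\log\beta,\qquad \e[c(1+z^2)]=o(1/\beta).
\end{equation}
There is also an event $\cE$, determined by $z$, on which $\Var(|\tau_\perp|^2)=o(1)$ uniformly under $\nu_{Y,\lambda}$, and such that
\begin{equation}\label{soft}
\p(\cE)\leq K\beta^{-2},\qquad \e[c^2;\cE^c]=o(\beta^{-2}),\qquad \p(\cE^c,\,c\geq1/a)=o(a\beta^{-2}).
\end{equation}
The last estimate is uniform for $0<a\leq K\beta$, for any fixed $K$.
\end{lemma}

\begin{proof}
Let $p$ be the density of $Y$. We have $\chi_\parallel=\e[(M(Y)-1)z]/(\beta\sqrt q)$. For $q\geq1/2$, splitting according to the sign of $Y$ and using \eqref{cb} gives
\begin{equation}\label{chipar}
\chi_\parallel\leq K\bigl(\beta^{-1}\e[c|z|]+p(0)\bigr).
\end{equation}

Assume \eqref{fix}--\eqref{gt}. Then $\chi_\parallel\leq\chi_\perp\leq1/\beta$, so $\lambda\leq\beta$ and $q=1-\chi_\parallel-k\chi_\perp\geq1-m/\beta$. To bound $\rho$ from below, we may suppose $\rho^2\leq25\log\beta$. By \eqref{conc} for large $\lambda$, and by compactness otherwise, $c(x)\geq1/K$ for $|x|\leq\max(1,\lambda/2)$. So $Y$ falls in this interval with probability at most $K\beta^{-2}$. This rules out $h\leq\beta$. Since $p$ increases on $[0,h]$, it then gives
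\[
p(0)\max(1,\lambda)\leq K\beta^{-2}.
\]
Hence $\rho\to\infty$. Now \eqref{chipar} gives $\chi_\parallel\leq K\beta^{-2}$, and \eqref{cb} gives $\chi_\perp\geq(1-o(1))/h$. Thus $\lambda\geq(1-o(1))\beta/\rho$ and $p(0)\leq\beta^{-3+o(1)}$, so $\rho^2\geq3\log\beta$.

Next assume only that $\rho^2\geq3\log\beta$ and $(q,\lambda)\in[0,1]\times[0,\beta]$. We have $\e[1+z^2;Y\leq2\beta]\leq\beta^{-3/2+o(1)}$, and $c\leq1/(Y-\beta)$ on the complement. So $\e[c(1+z^2)]=o(1/\beta)$. The right-hand sides of \eqref{fix} therefore map this rectangle into itself, and Brouwer's theorem provides a solution. Consider any solution in the rectangle. It has $q\geq1-m/\beta$.

If $\rho^2>25\log\beta$, then $\p(Y\leq h/2)\leq\beta^{-3}$, and $c\leq K/h$ otherwise. So \eqref{gt} holds, $\vartheta=o(1)$, and we can take $\cE=\emptyset$.

If $\rho^2\leq25\log\beta$, take $\cE=\{|Y|\leq\lambda\}$. Splitting at $Y=2\beta$ and $Y=h/2$, we get $\chi_\perp=(1+o(1))/h$ from \eqref{cb} and $\chi_\parallel\leq K\beta^{-2}$ from \eqref{chipar}. Hence $\lambda=(1+o(1))\beta/\rho\to\infty$. It follows that
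\[
\lambda p(\lambda u)=(1+o(1))\frac{e^{-\rho^2/2}}{\sqrt{2\pi}\,\rho}\,e^u\quad(|u|\leq1),\qquad p(y)\leq\beta^{o(1)}p(0)\quad(|y|\leq K\beta).
\]
On $\cE$, \eqref{conc} gives $\Var(|\tau_\perp|^2)=o(1)$ and $kc=1-(Y/\lambda)^2+o(1)$. Off $\cE$, \eqref{cb} gives
\[
\e[c^2;\cE^c]\leq\beta^{o(1)}p(0)+o(\beta^{-2}),\qquad \p(\cE^c,\,c\geq1/a)\leq a\beta^{o(1)}p(0).
\]
Since $\int_{-1}^1(1-u^2)^2e^udu=8e-56/e$, we obtain $\beta^2\e c^2=(1+o(1))\vartheta+o(1)$. This locates the line, because $\vartheta\leq1$ implies $\rho^2\geq3\log\beta$. Under \eqref{gt} we have $\lambda p(0)\leq K\beta^{-2}$, and \eqref{soft} follows.
\end{proof}

\subsection*{Inside the line}

Let $(q,\lambda)$ satisfy \eqref{fix}--\eqref{gt}. Put $\chi=\mathrm{diag}(\chi_\parallel,\chi_\perp,\dots,\chi_\perp)$, $D_*=qE_1+\chi$ and $\Theta_*=\beta^2D_*/2$. Proposition \ref{prop3} applies to $\Theta_*$. With \eqref{sup} and Proposition \ref{prop1}, it gives
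\[
F\geq\cP(\Theta_*)-|\Theta_*|^2/\beta^2=f_*,\qquad \cO(\Theta_*)=q^2E_1 .
\]
We claim that $\Theta_*$ is the only optimal matrix. The claim gives $F=f_*$, and $O_N\to0$ by Proposition \ref{prop1} and \eqref{equiv}. It also determines $q$ through $\cO(\Theta_*)$, and then $\lambda$. So it proves part (i).

\smallskip
\noindent\textit{An entropy bound.} Let $\Theta$ be optimal and $D=2\Theta/\beta^2$. Since $D$ is a subgradient of $\cP$ at $\Theta$, \eqref{const} implies, for all $Q\succeq0$ and all $\Lambda$,
\[
F\leq\e\Psi(y,\Lambda)-\Lambda\cdot D+\tfrac{\beta^2}4|D-Q|^2,\qquad y\sim N(he_1,\beta^2Q).
\]
The right side is bounded below in $\Lambda$, which forces $\tr D=1$ and $D\succ0$. It is then coercive modulo multiples of $I$. Given $y$, sample $\tau$ from the single-spin measure of a minimizing $\Lambda$. Then $\e\tau\tau^T=D$ and
\begin{equation}\label{primal}
F\leq\e[y\cdot\tau]-\e\KL\bigl(\mathrm{law}(\tau\mid y)\,\|\,d\tau\bigr)+\tfrac{\beta^2}4|D-Q|^2 .
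\end{equation}
The choice $Q=D$ gives $F\leq h\sqrt{D_{11}}+\beta$. Jensen's inequality gives $F\geq\Psi_0(h)=(1-o(1))h$. Hence $D_{11}=1-o(1)$.

Let $\delta=(D_{1a})_{a\geq2}$ and
\[
S=\beta^2(D_\perp-\chi_\perp I),\qquad w_1=\sqrt{D_{11}-\chi_\parallel},\qquad w_\perp=\delta/w_1,\qquad \bar w=w-\sqrt q\,e_1 .
\]
Since $\tr D=\tr D_*$, we have $|\bar w|\leq K(|\delta|+\beta^{-2}|S|)$. We must show that $S=0$ and $\delta=0$.

For a positive semidefinite transverse block $P$, to be chosen, take $Q=ww^T+P/\beta^2$. Realize $y=he_1+\beta wz+P^{1/2}Z$, with the same $z$ as in $Y$ and an independent $Z$. Put
\[
\kappa=\e\KL\bigl(\mathrm{law}(\tau\mid z,Z)\,\|\,\nu_{Y,\lambda}\bigr),\qquad \kappa_0=\e\KL\bigl(\mathrm{law}(\tau\mid z)\,\|\,\nu_{Y,\lambda}\bigr)\leq\kappa,
\]
\[
x=\tau-M(Y)e_1,\qquad T=\e[P^{1/2}Z\cdot\tau_\perp]-\tfrac12\chi_\perp\tr P .
\]
Change the reference measure in \eqref{primal} to $\nu_{Y,\lambda}$ and expand $D-Q$ around $\chi$. The linear terms cancel, because $\e zM(Y)=\beta\sqrt q\chi_\parallel$ and $\beta^2\chi\cdot(D-D_*)=-\lambda(D-D_*)_{11}$. What remains is
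\begin{equation}\label{master}
0\leq F-f_*\leq\beta\bar w\cdot\e[zx]-\frac{\beta^2}2\bar w\cdot\chi\bar w+T+\frac{|S-P-\beta^2w_\perp w_\perp^T|^2}{4\beta^2}-\kappa .
\end{equation}

We repeatedly use the inequality $\int f\,d\mu\leq\KL(\mu\|\nu)+\log\int e^fd\nu$. Together with \eqref{subg} and $\cosh(uv\cdot\tau_\perp)\leq\cosh(v\cdot\tau_\perp)$, it gives
\begin{equation}\label{ent1}
|\e[zx]|^2\leq2\e[cz^2]\kappa_0,\qquad |\delta|^2\leq2\chi_\perp\kappa_0,\qquad T\leq\tfrac12\kappa+\tfrac12\chi_\perp\tr P .
\end{equation}
For symmetric $k\times k$ matrices $A$, with brackets taken under $\nu_{Y,\lambda}$, define
\[
\cL(A,P)=\beta^2\,\e\Bigl[\log\bigl\la e^{P^{1/2}Z\cdot\tau_\perp+\tau_\perp\cdot A\tau_\perp}\bigr\ra-c\tr(A+P/2)\Bigr].
\]
The same inequality gives
\begin{equation}\label{ent2}
A\cdot S\leq\beta^2\kappa_0+\cL(A,0),\qquad \beta^2T+A\cdot S\leq\beta^2\kappa+\cL(A,P).
\end{equation}
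The integrand of $\cL(A,0)$ is always at most $K\min(|A|,|A|^2)$. By \eqref{subg}, it is at most $Kc^2|A|^2$ when $c|A|\leq1/K$. So by \eqref{soft}, the event $\cE^c$ contributes $o(1)|A|^2$ whenever $|A|\leq\beta$, and
\begin{equation}\label{L1}
\cL(A,0)\leq K\min(|A|,|A|^2)+o(1)|A|^2\qquad(|A|\leq\beta).
\end{equation}
On $\cE$ we have $\la|\tau_\perp|^4\ra=k^2c^2+o(1)$. The direction $\omega$ of $\tau_\perp$ is uniform, with $\Var(\omega\cdot A\omega)\leq2|A|^2/(k(k+2))$. Taylor's formula and \eqref{gt} therefore give
\begin{equation}\label{L2}
\cL(A,0)\leq\Bigl(\frac k{k+2}+K|A|+o(1)\Bigr)|A|^2\qquad(|A|\leq1).
\end{equation}

Taking $A$ parallel to $S$ in \eqref{ent2} and using \eqref{L1}, we get
\begin{equation}\label{ent3}
\min(|S|^2,\beta|S|)\leq K\beta^2\kappa_0 .
\end{equation}
As $|S|\leq K\beta^2$, this and \eqref{ent1} show that $|\bar w|^2\leq K\kappa_0/\beta$. By \eqref{small} and \eqref{ent1}, the first term on the right of \eqref{master} is thus $o(1)\kappa_0$. The second is nonpositive.

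\smallskip
\noindent\textit{The case $|S|>\beta$.} Here $\kappa\geq|S|/(K\beta)\geq1/K$. Take $P=(S-\beta^2w_\perp w_\perp^T)_+$. Since $D_\perp\succeq\delta\delta^T/D_{11}$, we have $S-\beta^2w_\perp w_\perp^T\succeq-K\beta^2\chi_\perp I$. So the fourth term in \eqref{master} is at most $K\beta^2\chi_\perp^2=o(1)\kappa$. Also $\chi_\perp\tr P\leq K\chi_\perp|S|=o(1)\kappa$. By \eqref{ent1}, the right side of \eqref{master} is negative, a contradiction.

\smallskip
From now on $|S|\leq\beta$. Then $|\delta|^2\leq\tr D_\perp\leq K/\beta$, so $\beta^2|w_\perp|^4\leq K\beta|\delta|^2=o(1)\kappa_0$. For $P=0$ or $P=S_+$, \eqref{master} and \eqref{ent3} yield
\begin{equation}\label{master2}
0\leq\beta^2T+\tfrac14|S-P|^2-\beta^2\kappa+o(1)\beta^2\kappa_0 .
\end{equation}
Fix a large constant $L=L(m)$.

\smallskip
\noindent\textit{The cases $L\leq|S|\leq\beta$ and $|S|\leq1/L$.} Take $P=0$, so that $T=0$ and $\kappa=\kappa_0$. In the first case use $A=S$ and \eqref{L1}. In the second use $A=S/2$ and \eqref{L2}. Either way, \eqref{ent2} gives $\beta^2\kappa\geq(\frac14+\frac1K)|S|^2$. Then \eqref{master2} forces $\kappa=0$, so $S=0$ and $\delta=0$.

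\smallskip
\noindent\textit{The case $1/L<|S|<L$.} Take $P=S_+$. The difference $\kappa-\kappa_0$ is the mean relative entropy of $\mathrm{law}(Z\mid z,\tau)$ with respect to the Gaussian law. Hence $\e[P^{1/2}Z\cdot\tau_\perp]\leq\kappa-\kappa_0+P\cdot D_\perp/2$, that is,
\[
\beta^2T\leq\beta^2(\kappa-\kappa_0)+P\cdot S/2 .
\]
Now \eqref{master2} shows $\beta^2\kappa_0\leq K$, so its error term is $o(1)$. Apply the second inequality of \eqref{ent2} with $A=-S_-/2+(\tr S)I$ to get
\[
0\leq\cL(A,S_+)-\tfrac14|S_-|^2-(\tr S)^2+o(1).
\]
By Jensen's inequality in $Z$, the event $\cE^c$ contributes at most $o(1)$ to $\cL(A,S_+)$. On $\cE$ we may replace $|\tau_\perp|^2$ by $kc$, with total error $o(1)$. The multiple of $I$ in $A$ then cancels. By Lemma \ref{lem2}(i),
\[
\cL(A,S_+)\leq\beta^2\e[\Xi(kcS);\cE]+o(1)\leq\beta^2\e\Bigl[\frac{c^2|S_-|^2}4-\frac{c^3|S_-|^3}K;\cE\Bigr]+o(1).
\]
Let $\theta=\beta^2\e[c^2;\cE]$, which is at most $1$ by \eqref{gt}. H\"older's inequality and \eqref{soft} give $\beta^2\e[c^3;\cE]\geq\theta^{3/2}/K$. Therefore
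\[
\tfrac14(1-\theta)|S_-|^2+\tfrac1K\theta^{3/2}|S_-|^3+(\tr S)^2\leq o(1).
\]
This is impossible for large $\beta$, because $|S_-|+|\tr S|\geq|S|/K\geq1/(KL)$. The claim and part (i) are proved.

\subsection*{Outside the line}

Assume that $\liminf O_N=0$. We show that $(\beta,h)$ lies inside the line. By Lemma \ref{lem3} we may suppose $\rho^2\leq25\log\beta$.

By Proposition \ref{prop1} and \eqref{equiv}, some optimal $\Theta$ has $\cO(\Theta)_\perp=0$. Take the longitudinal minimizer $\pi$ of Proposition \ref{prop2}. Part (i) of that proposition gives
\begin{equation}\label{stab}
\la\tau_\perp\ra_*=0,\qquad \beta^2\e\la(n\cdot\tau)^2\ra_*^2\leq1\quad\text{for unit vectors }n\perp e_1 .
\end{equation}
The function $\cP(\pi,\cdot)$ touches $\cP$ from above at $\Theta$, so $2\Theta/\beta^2=\e\la\tau\tau^T\ra_*$ by \eqref{resp}. We now write $\chi=\e\Cov_*(\tau)$. By \eqref{opt}, the measure $\la\cdot\ra_*$ has exponent
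\[
X_{t_*}u+\tfrac{\beta^2}2\tau\cdot\chi\tau .
\]
The diagonal entries of $\chi$ are at most $1/\beta$, so $t_*/\beta^2=1-\tr\chi\geq1-m/\beta$. In particular $X_{t_*}$ has a positive density, and $\la\tau_\perp\ra_*$ vanishes identically as a function of $X_{t_*}$. Differentiating shows that $\chi_{1a}=0$ for $a\geq2$. After a rotation around $e_1$, we have $\chi=\mathrm{diag}(\chi_1,\dots,\chi_m)$. Put $\lambda_b=\beta^2(\chi_b-\chi_1)\in[-\beta,\beta]$ for $b\geq2$.

\smallskip
\noindent\textit{Each $\lambda_b$ is large.} We first show that, for $t$ in the support of $\alpha$,
\begin{equation}\label{third}
\beta\,\e C_t\leq K(1-t/\beta^2)^{1/3}.
\end{equation}
By \eqref{opt} we may assume $t\geq\beta^2/2$. Condition on the Brownian bridge of $W$ over $[0,t]$. The drift of $X$ is nondecreasing in space, so $X_t$ is a function of $W_t$ with derivative at least $1$. Its density is therefore at most $K/\beta$. Integrating $\Phi_{xx}$ in space, we get $\e[C_t;|M_t|>1-\varepsilon]\leq K\varepsilon/\beta$. On the other hand, \eqref{opt} and the Cauchy-Schwarz inequality give
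\[
\e[C_t;|M_t|\leq1-\varepsilon]\leq\beta^{-1}\bigl((1-t/\beta^2)/\varepsilon\bigr)^{1/2}.
\]
Optimizing in $\varepsilon$ proves \eqref{third}. In particular, $\chi_1\leq K\beta^{-4/3}$.

The function $\e M_s^2-s/\beta^2$ vanishes on the support of $\alpha$. Integration by parts and \eqref{ito} thus give, for $t$ in the support,
\begin{equation}\label{mass}
\int_t^{t_*}\alpha(s)\,ds=\beta^2\int_t^{t_*}\alpha(s)\,\e C_s^2\,ds\leq\beta^2\e C_t\leq\beta .
\end{equation}
Hence $|X_{t_*}|\leq h+\beta+|W_{t_*}|$.

Let $f$ be a function of the coordinates other than $u$ and $\tau_b$. Integration by parts along rotations of the $(1,b)$ plane gives
\begin{equation}\label{ward2}
\la uf\ra_*=\la\tau_b^2f\,(X_{t_*}-\lambda_bu)\ra_* .
\end{equation}
With $f=1$ this shows $\la\tau_b^2\ra_*\geq|M_{t_*}|/(|X_{t_*}|+\beta)$. As $\e M_{t_*}^2=1-o(1)$, we get $\chi_b\geq1/(K(h+\beta))$, and so
\begin{equation}\label{lam}
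\lambda_b\geq\frac\beta{K(1+\rho)}.
\end{equation}

\smallskip
\noindent\textit{The $\lambda_b$ are equal.} Let $\chi_a$ be the largest transverse entry, and suppose $\chi_b<\chi_a$ for some $b\geq2$. Rotations of the $(a,b)$ plane give $\la\tau_a^2-\tau_b^2\ra_*=\beta^2(\chi_a-\chi_b)\la\tau_a^2\tau_b^2\ra_*$. Thus $\beta^2\e\la\tau_a^2\tau_b^2\ra_*=1$. This contradicts \eqref{stab} once we show that
\begin{equation}\label{neg}
\la\tau_a^2\tau_b^2\ra_*<\la\tau_a^2\ra_*\la\tau_b^2\ra_*\qquad\text{whenever }X_{t_*}\neq0 .
\end{equation}
By symmetry take $X_{t_*}=x>0$, and write $M[f]=\la uf\ra_*/\la f\ra_*$. By Lemma \ref{lem2}(ii), the conditional mean of $\tau_a^2$ given $u$ strictly decreases with $|u|$. The same holds after weighting by $\tau_b^2$, since this amounts to replacing the $b$-th coordinate by three coordinates with the same coefficient. Chebyshev's inequality gives $0<M[\tau_a^2]<M[1]$ and $M[\tau_a^2\tau_b^2]<M[\tau_b^2]$. By \eqref{ward2} and $\lambda_b>0$,
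\[
\frac{\la\tau_a^2\tau_b^2\ra_*}{\la\tau_a^2\ra_*}=\frac{M[\tau_a^2]}{x-\lambda_bM[\tau_a^2\tau_b^2]}<\frac{M[1]}{x-\lambda_bM[\tau_b^2]}=\la\tau_b^2\ra_*,
\]
which is \eqref{neg}. So the $\lambda_b$ have a common value $\lambda$, and $\la\cdot\ra_*$ is $\nu_{X_{t_*},\lambda}$.

\smallskip
\noindent\textit{The support of $\alpha$ is one point.} By \eqref{conc}, $\sup_xC(x)\leq K/\lambda$. With \eqref{lam} this gives
\begin{equation}\label{tiny}
\e C_{t_*}^2\leq K\chi_1/\lambda=o(\beta^{-2}).
\end{equation}
Since $\frac d{dt}\e M_t^2=\e C_t^2$, \eqref{opt} shows that $t_*$ is isolated in the support. Suppose there is a next point $t_1<t_*$, and put $\ell=t_*-t_1$ and $\zeta=\alpha(t_1)$. By Girsanov's theorem, as in \cite[Lemma 1]{Chen21}, the law of $X_{t_*}$ given $X_{t_1}$ has density proportional to
\[
\exp\bigl(-(x-X_{t_1})^2/(2\ell)+\zeta\Psi_\lambda(x)\bigr).
\]

We claim that this law has Poincar\'e constant at most $K\ell$. If $\zeta\ell\sup C\leq1/2$, this follows from uniform log-concavity. Otherwise $\zeta\ell\geq\lambda/K$, and \eqref{third}, \eqref{mass} and \eqref{lam} give
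\[
\ell/\beta^2\geq K^{-1}(1+\rho)^{-3}.
\]
On the other hand, $\Phi$ is even and convex in $x$, so the drift of $X$ is nonnegative on $[0,\infty)$. Thus $\p(X_{t_*}<0)\leq e^{-\rho^2/2}$. By \eqref{opt}, \eqref{cb} and \eqref{stab},
\[
\ell/\beta^2=\e\Var(M_{t_*}\mid X_{t_1})\leq\e(1-M_{t_*})^2\leq4e^{-\rho^2/2}+m^2\beta^{-2}.
\]
The last two displays force $\rho\leq K$ and $\ell\geq\beta^2/K$. Since $\zeta\ell\leq\beta$, we get $\zeta^2\ell\leq K$. After rescaling by $\sqrt\ell$, the potential is a $K$-Lipschitz perturbation of the standard Gaussian one. Mollifying at a large fixed scale shows that it is a bounded perturbation of a uniformly convex potential. The Holley-Stroock principle proves the claim.

By the claim and \eqref{tiny},
\[
\ell/\beta^2=\e\Var(M_{t_*}\mid X_{t_1})\leq K\ell\,\e C_{t_*}^2=o(\ell/\beta^2),
\]
a contradiction. So $\alpha=1_{[t_*,\infty)}$, and $X_{t_*}$ has the law of $Y$ with $q=t_*/\beta^2$. The pair $(q,\lambda)$ solves \eqref{fix}, and it satisfies \eqref{gt} by \eqref{stab}. This proves part (ii). \qed

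\section{Proof of Theorem \ref{thm2}}\label{sec4}

Here $\Theta=0$. If (a) holds, Proposition \ref{prop3} gives (b) and the value of the free energy. Proposition \ref{prop1} and \eqref{equiv} then give $O_N\to0$.

Assume (b), with constant minimizer $Q$. The matrix $Q^2=\cO(0)$ is invariant under all orthogonal maps fixing $e_1$, so $Q=\mathrm{diag}(q,q_\perp,\dots,q_\perp)$. Suppose $q_\perp>0$. Differentiating \eqref{const} in $Q_{22}$ gives $q_\perp=\e\la\tau_2\ra_*^2$. The function $\la\tau_2\ra_*$ is odd, bounded and strictly increasing in the second coordinate of the field. The strict Gaussian Poincar\'e inequality and Proposition \ref{prop2}(i) yield
\[
q_\perp<\beta^2q_\perp\e[\Var_*(\tau_2)^2]\leq q_\perp .
\]
Hence $q_\perp=0$, and (c) follows.

Finally assume (c). Then $\cO(0)_\perp=0$, and we take the longitudinal minimizer of Proposition \ref{prop2}. For $\mu\in(-1,1)$, let $v(t,\mu)$ be the variance of $u$ under $\nu_{x,t}$, where $x$ is chosen so that $\la u\ra=\mu$. The transverse variance under this measure is $\bar c(t,\mu)=(1-\mu^2-v)/k$. By Lemma \ref{lem1}, $v<\bar c$ for $t>0$. By Proposition \ref{prop2}(i),
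\[
\e\bar c(t_*,M_{t_*})^2\leq\beta^{-2}.
\]

The function $\Psi_t(x)$ solves the Parisi equation with $\alpha\equiv1$. So \eqref{ito} gives
\[
\partial_tv=-bv^2,\qquad b:=1+\tfrac12\partial_\mu^2v .
\]
Since $\partial_\mu=v^{-1}\partial_x$, the quantity $2b$ is the kurtosis of $u$, minus its squared skewness, minus one. Pearson's inequality says that $b\geq0$. Moreover, $b$ is bounded for $t\leq t_*$. Indeed, as $x\to\infty$, the variable $x(1-u)$ converges with all moments to a Gamma law of shape $k/2$, uniformly in such $t$.

Evaluate $v$, $b$ and $\bar c$ at $(t,M_t)$. By \eqref{ito}, the process $C_t-v$ has drift
\[
(1-\alpha(t))C_t^2-b\,(C_t+v)(C_t-v).
\]
Therefore $(C_t-v)\exp\int_0^tb\,(C_s+v)\,ds$ is a bounded submartingale. It vanishes at $t_*$, so $C_t\leq v$ on $[0,t_*]$. The drift of $\bar c(t,M_t)$ is $b\,(v^2-C_t^2)/k\geq0$, so this process is a positive submartingale. For $0<t\leq t_*$ we conclude that
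\[
\frac d{dt}\e M_t^2=\e C_t^2<\e\bar c(t,M_t)^2\leq\e\bar c(t_*,M_{t_*})^2\leq\beta^{-2}.
\]
By \eqref{opt}, the support of $\alpha$ is $\{t_*\}$, and (a) holds with $q=t_*/\beta^2$. \qed

\begin{remark}
\rm Several parts of the physical picture are not proved here for the uncorrected model. For $\beta<\beta_0$, Proposition \ref{prop3} gives $F\geq f_*$ inside the GT line, but our upper bound needs $\beta\chi_\perp$ to be small. Outside the line, Theorem \ref{thm1} gives transverse freezing, whereas replica symmetry breaking is proved only for the corrected model. Finally, we have not shown that the set of fields inside the line at a given temperature is a half-line. Theorem \ref{thm1} confines its boundary to $\vartheta=1+o(1)$.
\end{remark}

\end{document}
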